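# The exact range of the weights in a viscosity subgradient extragradient algorithm for pseudomonotone equilibrium and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yin and Liu approximate a common solution of a pseudomonotone equilibrium problem and a quasi-nonexpansive fixed point problem by a subgradient extragradient step followed by a convex combination with three weights. We characterize the weight sequences for which this algorithm converges strongly on all problems satisfying the usual Lipschitz-type, semicontinuity and demiclosedness assumptions. In finite dimension, at least two, the criterion compares sums of the weights over intervals. In infinite dimension it is a strictly stronger condition of capacity type, and it is not symmetric in time. We also find the exact criterion when the equilibrium problem is absent. As a consequence, there are weights that always work for each of the two problems separately, and for both together in finite dimension, but fail for both together in every infinite-dimensional Hilbert space.

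**Keywords:** Subgradient extragradient method; Viscosity method; Pseudomonotone equilibrium problem; Quasi-nonexpansive mapping; Necessary and sufficient condition

## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $f:H\times H\to\mathbb R$. The equilibrium problem [2] asks for a point of
$$EP(f)=\{x\in C: f(x,y)\ge0\ \text{for all }y\in C\}.$$
For pseudomonotone $f$ it can be solved by the extragradient method [3], whose second subproblem may be posed on a half-space, following Censor, Gibali and Reich [4].

Yin and Liu [1] look for a solution that is also fixed by a quasi-nonexpansive mapping $U$. They compute $z_n$ by an inertial subgradient extragradient step and then take a viscosity step [5] with a contraction $h$:
$$x_{n+1}=\alpha_nh(x_n)+\beta_nz_n+\gamma_nUz_n,\qquad \alpha_n+\beta_n+\gamma_n=1 .$$
They obtain strong convergence when
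$$\alpha_n\to0,\qquad \sum_n\alpha_n=\infty, \tag{1.1}$$
and $0<\liminf\beta_n\le\limsup\beta_n<1$. Tan, Cho and Yao [6] study related algorithms with a wider range of step sizes. We ask how far the restriction on the weights can be relaxed.

Halpern [7] showed that (1.1) is necessary. For a fixed average of the identity and a nonexpansive mapping it is also sufficient, by Chidume and Chidume [8] and Suzuki [9]. For quasi-nonexpansive mappings, the results of Maingé [10], Aoyama and Kohsaka [11] and Garcia Falset et al. [12] assume non-vanishing averaging or strong quasi-nonexpansiveness. The recent preprint [13] finds thresholds for vanishing resolvent parameters, with a fixed strongly quasi-nonexpansive mapping. The usual proofs extend to $\alpha_n=o(\beta_n\gamma_n)$, and we claim no novelty for that case. We know of no earlier characterization of the three weights, even for $f=0$.

This paper gives one. In Section 2 we define three quantities $\Psi(m)$, $\Phi_0(m)$ and $\Phi(m)$ from the weights alone. Strong convergence holds for all data satisfying Conditions (A) and (B) of Section 3 if and only if (1.1) holds and, as $m\to\infty$,

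- $\Psi(m)\to0$, when $2\le\dim H<\infty$;
- $\Phi_0(m)\to0$, when $\dim H=\infty$ and only $C=H$, $f=0$ is allowed;
- $\Phi(m)\to0$, when $\dim H=\infty$.

The three conditions are different. For example, take $\alpha_n=1/(n+1)$ and $0\le a<1$. Repeat a cycle consisting of one step with $\beta_n=\gamma_n$, about $n^a$ steps with $\gamma_n=0$, and one step with $\beta_n=0$. The first two conditions always hold, but the third holds only for $a<1/2$. If the cycle is reversed, all three hold for every $a<1$.

The form of our conditions is modelled on capacity criteria for Sobolev embeddings [14]. The counterexample uses slow rotations through new orthogonal directions, an idea going back to Genel and Lindenstrauss [15] and used by Hundal [16].

Section 2 contains the definitions and two elementary lemmas. Section 3 proves sufficiency and necessity. Section 4 evaluates the criteria for concrete weights.

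## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence, $s_\pm=\max\{\pm s,0\}$ and $\Delta t_n=t_{n+1}-t_n$. *Weights* are sequences $\alpha_n\in(0,1)$, $\beta_n,\gamma_n\ge0$ with $\alpha_n+\beta_n+\gamma_n=1$. We put $\alpha(A)=\sum_{n\in A}\alpha_n$. An *interval* is a finite interval of integers, and a *window* is an interval $J$ with $\alpha(J)\le1$. We use the conventions $0/0=0$ and $s/0=\infty$ for $s>0$.

**Definition 2.1** A mapping $U:H\to H$ with $Fix(U)\neq\varnothing$ is *quasi-nonexpansive* if $\|Ux-p\|\le\|x-p\|$ for all $x\in H$ and $p\in Fix(U)$. The mapping $I-U$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $Ux_n-x_n\to0$ imply $Ux=x$.

**Definition 2.2** For $J=[j_0,j_1]$ and $t=(t_{j_0},\dots,t_{j_1+1})$ with entries in $[0,1]$, let
$$E_J(t)=\sum_{n\in J}\beta_n\Big(\gamma_nt_n^2+(\Delta t_n)_+^2+\frac{(\Delta t_n)_-^2}{\gamma_n}\Big),\qquad
E^0_J(t)=\sum_{n\in J}\beta_n\Big(\gamma_nt_n^2+\frac{(\Delta t_n)^2}{\gamma_n}\Big).$$
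Define
$$\Phi(m)=\sup\Big\{\sum_{n\in J}\alpha_nt_{n+1}:\ J\subset[m,\infty)\text{ a window},\ E_J(t)\le1\Big\},$$
and define $\Phi_0(m)$ in the same way with $E^0_J$. Finally, let
$$\Psi(m)=\sup\Big\{\alpha(J):\ J\subset[m,\infty)\text{ an interval},\ \sum_{n\in J}\beta_n\gamma_n\le1\Big\}.$$

All three quantities are nonincreasing in $m$.

**Remark 2.1** In the proofs, $t_n$ measures how far $x_n$ lies beyond a hyperplane supporting the solution set. The energy $E_J(t)$ measures the resulting loss of squared distance to a solution. It is asymmetric because the equilibrium step can raise $t_n$ at quadratic cost, but can lower it only at linear cost.

**Lemma 2.1** Suppose $\Psi(m)<\infty$. For every interval $J\subset[m,\infty)$ and every $n\ge m$,
$$\alpha(J)\le\Big(1+2\sum_{k\in J}\beta_k\gamma_k\Big)\Psi(m),\qquad \sum_{k=m}^n\alpha_k\prod_{k<l\le n}(1-\gamma_l)\le9\Psi(m). \tag{2.1}$$
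In particular, $\sum\alpha_n=\infty$ then implies $\sum\gamma_n=\infty$.

**Proof** Since $\beta_k\gamma_k\le1/4$, we can cut $J$ into intervals on which $\sum\beta_k\gamma_k\le1$, the sum exceeding $3/4$ on all but the last. This gives the first inequality and the last assertion.

For an integer $s\ge0$, the indices $k$ with $s\le\sum_{k<l\le n}\gamma_l<s+1$ therefore contribute at most $e^{-s}(2s+4)\Psi(m)$ to the second sum. Now use $\sum_{s\ge0}e^{-s}(2s+4)<9$. ∎

**Lemma 2.2** Let $\beta,\gamma\ge0$ with $0<\beta+\gamma\le1$. Let $z\ne0$, and let $e$ be a unit vector making an angle $\psi\le\gamma$ with $z$. There is $v$ such that
$$\|v\|\le\|z\|,\qquad \beta z+\gamma v=(\beta+\gamma)Re,\qquad R\ge(1-\beta\psi^2/\gamma)\|z\|.$$

**Proof** If $\gamma=0$, take $v=0$. Otherwise put $b=\beta/(\beta+\gamma)$, $c=1-b$ and
$$R=\|z\|\Big(b\cos\psi+\sqrt{c^2-b^2\sin^2\psi}\Big),\qquad v=(Re-bz)/c .$$
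Then $\|v\|=\|z\|$ and $R/\|z\|\ge1-b\psi^2/2-b^2\psi^2/c\ge1-b\psi^2/c$. ∎

## 3 The convergence criteria

Write $S=EP(f)$ and $\Omega=S\cap Fix(U)$.

**Condition (A):**

(A1) $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$, for all $x,y\in C$;

(A2) $f(x,\cdot)$ is convex and subdifferentiable on $H$ for each $x\in H$;

(A3) $f(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$ for each $y\in C$;

(A4) $f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2$ on $H$, for some $c_1,c_2>0$.

**Condition (B):**

(B1) $U:H\to H$ is quasi-nonexpansive, $I-U$ is demiclosed at zero, and $\Omega\ne\varnothing$;

(B2) $h:H\to H$ is a contraction with constant $\kappa<1$.

**Algorithm 3.1** (Yin and Liu [1])

(Step 0) Take $x_0,x_1\in C$, $\mu,\delta\in(0,1)$, $\lambda_1>0$, a summable sequence $p_n\ge0$ and tolerances $\varepsilon_n=o(\alpha_n)$.

(Step 1) Put $w_n=x_n+\theta_n(x_n-x_{n-1})$, where $0\le\theta_n\le1$ and $\theta_n\|x_n-x_{n-1}\|\le\varepsilon_n$.

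(Step 2) Let $y_n$ minimize $\lambda_nf(w_n,\cdot)+\frac12\|\cdot-w_n\|^2$ over $C$.

(Step 3) Take a subgradient $\varsigma_n$ of $f(w_n,\cdot)$ at $y_n$ such that
$$T_n=\{x:\langle w_n-\lambda_n\varsigma_n-y_n,x-y_n\rangle\le0\}$$
contains $C$. Let $z_n$ minimize $\delta\lambda_nf(y_n,\cdot)+\frac12\|\cdot-w_n\|^2$ over $T_n$.

(Step 4) Put $x_{n+1}=\alpha_nh(x_n)+\beta_nz_n+\gamma_nUz_n$ and
$$\lambda_{n+1}=\min\Big\{\frac{\mu(\|w_n-y_n\|^2+\|y_n-z_n\|^2)}{2[f(w_n,z_n)-f(w_n,y_n)-f(y_n,z_n)]},\ \lambda_n+p_n\Big\},$$
omitting the first entry if its denominator is not positive.

**Remark 3.1** We state the hypotheses as the proofs in [1] use them. This accounts for the domain in (A2), the squares in (A4) and the demiclosedness in (B1). We omit the stopping test $y_n=w_n$, which certifies only that $w_n\in S$. The additional upper bound on $\theta_n$ in [1] plays no role below.

Under (A), it is standard that $S=\{x\in C:f(y,x)\le0\ \forall y\in C\}$. Hence $S$ and $\Omega$ are closed and convex, and there is a unique point $p=P_\Omega h(p)$.

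We call the weights *admissible in $H$* if $x_n\to p$ in norm for all data satisfying (A) and (B) and all other choices in Algorithm 3.1. We call them *admissible for $f=0$* if this holds whenever $C=H$ and $f=0$.

**Lemma 3.1** (cf. [1, Lemmas 3.2 and 3.3]) Assume (A), and put $s_n=\|w_n-y_n\|+\|y_n-z_n\|$. There are $\nu>0$ and $n_0$ such that
$$D_n(c):=\|w_n-c\|^2-\|z_n-c\|^2\ge\nu s_n^2\qquad(c\in S,\ n\ge n_0). \tag{3.1}$$
If $w_n\rightharpoonup x$ and $s_n\to0$ along a subsequence, then $x\in S$.

**Proof** By (A4), $\lambda_n\ge\min\{\lambda_1,\mu/(2\max\{c_1,c_2\})\}$. Since $\lambda_{n+1}\le\lambda_n+p_n$, the sequence $\lambda_n$ has a positive limit.

For $y\in C$, the optimality of $z_n$ and the inclusion $z_n\in T_n$ give
$$\delta\lambda_n[f(y_n,y)-f(y_n,z_n)]\ge\langle w_n-z_n,y-z_n\rangle,$$
$$\lambda_n[f(w_n,z_n)-f(w_n,y_n)]\ge\langle w_n-y_n,z_n-y_n\rangle .$$
With $Q_n=\|w_n-y_n\|^2+\|y_n-z_n\|^2$, the step size rule now yields
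$$\delta\lambda_nf(y_n,y)\ge\langle w_n-z_n,y-z_n\rangle+\delta\langle w_n-y_n,z_n-y_n\rangle-\frac{\delta\mu\lambda_n}{2\lambda_{n+1}}Q_n .$$
Together with (A3), this proves the last assertion.

For $y=c\in S$ the left side is nonpositive. Expanding the inner products gives $D_n(c)\ge\delta(1-\mu\lambda_n/\lambda_{n+1})Q_n$, and (3.1) follows. ∎

**Theorem 3.1** Assume (1.1).

(i) If $\Phi(m)\to0$, the weights are admissible in every $H$.

(ii) If $\Phi_0(m)\to0$, they are admissible for $f=0$ in every $H$.

(iii) If $\Psi(m)\to0$, they are admissible in every finite-dimensional $H$.

**Proof** The letter $M$ denotes constants independent of $n$ and of the window. All indices are taken sufficiently large.

**Step 1.** *An estimate on windows.* By (3.1),
$$\|x_{n+1}-p\|\le(1-(1-\kappa)\alpha_n)\|x_n-p\|+M\alpha_n,$$
so $x_n,w_n,z_n,Uz_n$ and $h(x_n)$ are bounded. Consequently
$$w_n=x_n+o(\alpha_n),\qquad x_{n+1}=z_n+\gamma_n(Uz_n-z_n)+O(\alpha_n). \tag{3.2}$$
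Put $r_n=\|Uz_n-z_n\|$ and fix $a\in\Omega$. Since $1-\gamma_n\ge\beta_n$,
$$\|x_{n+1}-a\|^2\le\|x_n-a\|^2-D_n(a)-\beta_n\gamma_nr_n^2+M\alpha_n .$$
Summing over a window $J$ and using (3.1), we get
$$\sum_{n\in J}\big(D_n(a)+s_n^2+\beta_n\gamma_nr_n^2\big)\le M. \tag{3.3}$$

Call $N\subset\mathbb N$ *negligible* if the supremum of $\alpha(N\cap J)$ over windows $J\subset[m,\infty)$ tends to $0$ as $m\to\infty$.

**Step 2.** *In cases (i) and (ii), each $c\notin\Omega$ has a weak neighbourhood $O$ such that $\{n:x_{n+1}\in O\}$ is negligible.*

Let $a=P_Sc$ if $c\notin S$, and $a=P_\Omega c$ otherwise. Put
$$\ell(x)=\frac{\langle x-a,c-a\rangle}{\|c-a\|^2},\qquad O=\{\ell>3/4\}.$$

Suppose first that $c\notin S$. Then $\ell\le0$ on $S$, so by Lemma 3.1, $s_n$ is bounded away from zero for large $n$ with $x_n\in O$. By (3.3), a window contains boundedly many such indices. The claim follows from $\alpha_n\to0$.

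Now let $c\in S\setminus\Omega$. Then $\ell\le0$ on $\Omega$. By Lemma 3.1 and demiclosedness, there is $\rho>0$ such that, for large $n$,
$$\ell(x_n)\ge1/4\ \Longrightarrow\ s_n+r_n\ge\rho. \tag{3.4}$$
Because $c\in S$, we also have the one-sided estimate
$$2\|c-a\|^2\big(\ell(z_n)-\ell(w_n)\big)=D_n(c)-D_n(a)\ge-D_n(a).$$
Put $\xi_n=(\ell(z_n)-\ell(w_n))_+$ and $\xi_n'=\ell(Uz_n)-\ell(z_n)$. By (3.2) and (3.3),
$$\ell(x_{n+1})-\ell(x_n)=\xi_n+\gamma_n\xi'_n+b_n,$$
where $0\le\xi_n\le Ms_n$, $|\xi_n'|\le Mr_n$, and $\sum_{n\in J}|b_n|\le M$ on every window $J$.

A window $J\subset[m,\infty)$ is therefore the union of boundedly many single indices and boundedly many intervals $J'=[j_0,j_1]$ with $\sum_{J'}|b_n|\le1/8$. On such an interval define
$$t_n=\min\Big\{1,\ 4\Big(\ell(x_n)-\sum_{j_0\le k<n}b_k-\frac38\Big)_+\Big\},\qquad j_0\le n\le j_1+1 .$$
Then $t_n=1$ if $x_n\in O$, and $t_n>0$ implies $\ell(x_n)>1/4$. Moreover,
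$$(\Delta t_n)_+\le4(\xi_n+\gamma_n|\xi'_n|),\qquad(\Delta t_n)_-\le4\gamma_n|\xi_n'| .$$
By (3.3) and (3.4), $E_{J'}(t)\le M$, where we may take $M\ge1$. Testing $\Phi$ with $t/\sqrt M$ gives
$$\alpha\{n\in J':x_{n+1}\in O\}\le\sqrt M\,\Phi(m).$$
This proves the claim in case (i). In case (ii), $z_n=w_n$ and $\xi_n=0$, so $E^0_{J'}(t)\le M$ and the same bound holds with $\Phi_0$.

**Step 3.** *For every $\varepsilon>0$, the set $N_\varepsilon=\{n:\langle h(p)-p,x_{n+1}-p\rangle\ge\varepsilon\}$ is negligible.*

The half-space $\{x:\langle h(p)-p,x-p\rangle\ge\varepsilon\}$ misses $\Omega$. Its intersection with a closed ball containing the iterates is weakly compact. In cases (i) and (ii), cover this intersection by finitely many neighbourhoods from Step 2.

In case (iii), fix $\eta\in(0,1)$. For large $n$, choose a window $J_n$ ending at $n$ with $\eta/2\le\alpha(J_n)\le\eta$. By (2.1), $\sum_{k\in J_n}\beta_k\gamma_k\to\infty$. So (3.3) gives $k_n\in J_n$ with $s_{k_n}+r_{k_n}\to0$. Compactness, Lemma 3.1 and (B1) give $\operatorname{dist}(x_{k_n},\Omega)\to0$.

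By (3.1) and (3.2), $\operatorname{dist}(x_{k+1},\Omega)\le\operatorname{dist}(x_k,\Omega)+M\alpha_k$. Hence $\limsup\operatorname{dist}(x_n,\Omega)\le M\eta$. Since $\eta$ is arbitrary, $N_\varepsilon$ is finite.

**Step 4.** *Strong convergence.* Put $a_n=\|x_n-p\|^2$. Convexity and the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ give
$$a_{n+1}\le(1-(1-\kappa)\alpha_n)a_n+2\alpha_n\langle h(p)-p,x_{n+1}-p\rangle+o(\alpha_n).$$
Cut a tail of $\mathbb N$ into consecutive windows $J=[j_0,j_1]$ with $\alpha(J)\ge1/2$. By Step 3, the sum over $J$ of the positive parts of the last two terms tends to zero. Thus
$$a_{j_1+1}\le e^{-(1-\kappa)/2}a_{j_0}+o(1),\qquad\max_{n\in J}a_n\le a_{j_0}+o(1),$$
and $a_n\to0$. ∎

For the converse, we first turn a sequence of small energy into three controls: a floor $\underline t$, a ceiling $\overline t$ and a speed $\omega$. A *run* of $\omega$ is a maximal interval on which $\omega_n>0$.

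**Lemma 3.2** Assume (1.1), $\Psi(m)\to0$, and $\Phi(m)>8\tau>0$ for all $m$. Put $K=36/\tau^2$ and fix $\zeta\in(0,\tau^2]$. For all sufficiently large $m$, there are a window $J=[j_0,j_1]\subset[m,\infty)$, a set $A\subset J$ with $\alpha(A)\ge3\tau$, and numbers
$$0\le\underline t_n\le\overline t_n\le1,\qquad0\le\omega_n\le\zeta\qquad(j_0\le n\le j_1+1)$$
with the following properties.

(a) $\underline t_{j_0}=\omega_{j_0}=0$, and $\overline t_n=1$ whenever $\omega_n>0$. The maxima of $\omega$ over its runs have sum at most $1$.

(b) The numbers $\sigma_n=(\Delta\underline t_n)_++(\Delta\overline t_n)_-+|\Delta\omega_n|+\gamma_n\overline t_n$ satisfy
$$\sigma_n\le K\gamma_n,\qquad\sum_{n\in J}\beta_n\sigma_n^2/\gamma_n\le K .$$

(c) For each $n\in A$, either $\underline t_{n+1}=1$, or there is $n'\in[j_0,n]$ such that $\overline t=1$ on $[n',n+1]$ and $\sum_{k=n'}^n\omega_k\ge\tau^2$.

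If $\Phi_0(m)>8\tau$ for all $m$, the first alternative in (c) can be arranged for every $n\in A$.

**Proof** Take $m$ so large that $\alpha_n\le1/4$ for $n\ge m$. Choose $J$ and $t$ with $E_J(t)\le1$ and $\sum_J\alpha_nt_{n+1}>8\tau$. For the last assertion, use $E_J^0$ throughout. The set $A_0=\{n\in J:t_{n+1}\ge4\tau\}$ has $\alpha(A_0)\ge4\tau$.

A *plateau* is a maximal interval $P=[n_1,n_4]$ on which $t\ge\tau$ and which contains an index with $t\ge4\tau$. Let $n_2$ and $n_3$ be the first and last such indices. Let $E_P$ be the part of the energy with $n\in[n_1-1,n_4]\cap J$. These index sets are disjoint, so $\sum_PE_P\le1$. By (2.1),
$$\alpha\{n\in J:n+1\in P\}\le(2+2\tau^{-2})\Psi(m).$$

Discard the plateaus with $E_P>\zeta$, the one with $n_4=j_1+1$ if it exists, and those with $\sum_{j_0\le k<n_1}\gamma_k<1$. There are at most $1/\zeta$ of the first kind. All but one of the third kind lie in an initial interval of $\alpha$-mass at most $\Psi(m)$. Let $A$ consist of the $n\in A_0$ for which $n+1$ lies in a remaining plateau. For large $m$ we have $\alpha(A)\ge3\tau$.

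Fix a remaining plateau. Note that $t_{n_1-1}<\tau$ and $t_{n_4+1}<\tau$.

*The descent.* Put $q_n^-=\min\{(\Delta t_n)_-,4\gamma_n\}$ on $[n_3,n_4]$, and $q_n^-=0$ elsewhere. If $(\Delta t_n)_->4\gamma_n$, then $\beta_n\ge1/2$ and $(\Delta t_n)_-\le\beta_n(\Delta t_n)_-^2/\gamma_n$. Hence
$$\sum_nq_n^-\ge3\tau-\zeta\ge2\tau .$$

*The ascent.* Put $q_n^+=(\Delta t_n)_+$ if $n\in[n_1-1,n_2-1]$ and $\gamma_n\ge1/4$, and $q_n^+=0$ otherwise. If $\sum q_n^+<\tau$, the steps of this interval with $\beta_n\ge1/2$ account for a rise of at least $2\tau$. The Cauchy–Schwarz inequality then gives $4\tau^2\le2(n_2-n_1+1)E_P$. Thus
$$\sum_nq_n^+\ge\tau\qquad\text{or}\qquad(n_2-n_1)E_P\ge\tau^2. \tag{3.5}$$
When the energy is $E_J^0$, instead put $q_n^+=\min\{(\Delta t_n)_+,4\gamma_n\}$ on $[n_1-1,n_2-1]$. The argument for the descent then gives the first alternative in (3.5).

In all cases,
$$q_n^\pm\le4\gamma_n,\qquad\sum_n\beta_n(q_n^-)^2/\gamma_n\le E_P,\qquad\sum_n\beta_n(q_n^+)^2/\gamma_n\le4E_P .$$

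Put $Q_n^\pm=\tau^{-1}\sum_{k<n}q_k^\pm$. For $n\ge n_1$ define
$$\omega^P_n=E_P(1-Q_n^-)_+,\qquad\overline t^{\,P}_n=\min\{1,(2-Q_n^-)_+\}.$$
For $n<n_1$ define $\omega_n^P=(E_P-\sum_{n\le k<n_1}\gamma_k)_+$, and let $\overline t^{\,P}_n$ be $1$ if $\omega_n^P>0$ and $0$ otherwise. Put $\underline t^P_n=\min\{Q_n^+,\overline t^{\,P}_n\}$. All three sequences vanish at $j_0$ and after $n_4$.

We have $(\Delta\underline t^P_n)_+\le q_n^+/\tau$ and $(\Delta\overline t^{\,P}_n)_-\le q_n^-/\tau$. For $n\ge n_1$ we have $|\Delta\omega_n^P|\le q_n^-/\tau$. For $n<n_1$ we have $0\le\Delta\omega^P_n\le\gamma_n$, and these increments sum to $E_P$. Finally,
$$\sum_n\beta_n\gamma_n(\overline t^{\,P}_n)^2\le(1+\tau^{-2})E_P .$$

Let $\underline t,\overline t,\omega$ be the pointwise maxima over the remaining plateaus. Each of the four terms in $\sigma_n$ is at most the maximum over $P$ of the corresponding term. Therefore $\sigma_n\le(12/\tau+2)\gamma_n$ and $\sum\beta_n\sigma_n^2/\gamma_n\le28/\tau^2+8$, which proves (b).

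Each $\omega^P$ is bounded by $E_P$ and is positive on an interval, possibly empty. This gives (a). Property (c) follows from (3.5) with $n'=n_1$. ∎

We next construct a bifunction that turns the iterate slowly towards a fixed direction. One coordinate of the iterate sets the speed.

Let $\dim H=\infty$. Choose orthonormal vectors $u,e_0$ and $e_{k,1},e_{k,2},e_{k,3}$ for $k\ge1$. Let $\Pi_k$ be the projection onto $H_k=\operatorname{span}\{e_{k,1},e_{k,2},e_{k,3}\}$, and put $B=\sum_kk^{-1}\Pi_k$. Given $\chi\in(0,1/8]$ and $d_k\in[0,1/k]$, define
$$C=\{x:\langle x,u\rangle\ge0,\ \|x\|\le2\},\qquad G(x)=\langle x,u\rangle B^2x-\|Bx\|^2u,$$
$$L_k(x)=d_k\|\Pi_kx\|+\Big(\min\Big\{\langle x,e_{k,3}\rangle,\ \|\Pi_kx\|\sin\chi-\langle x,u\rangle\cos\chi,\ \frac1k\Big\}\Big)_+ .$$
Put $\mu_0=\mu/20$. For $x\in C$, let $F(x)$ be $\mu_0$ times the projection of $G(x)$ onto the closed ball with centre $0$ and radius $\sup_kL_k(x)$. Set
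$$f(x,y)=\langle F(P_Cx),y-x\rangle. \tag{3.6}$$

**Lemma 3.3** (a) If all $d_k>0$, then $f$ satisfies (A), and $0\in EP(f)$.

(b) Let $\lambda_n=1$, $p_n=0$, $\|w_n\|\le1$ and
$$w_n=oe_0+R(\cos\varphi\,e+\sin\varphi\,u),$$
where $o\in\mathbb R$, $e\in H_k$ is a unit vector, $R>0$ and $0\le\varphi\le\pi/2$. Put
$$a=\mu_0\min\{L_k(w_n)/R,\ k^{-2}R\cos\varphi\}. \tag{3.7}$$
Then $\lambda_{n+1}=1$. The point $z_n$ has the same form, with the same $o$ and $e$, and with radius $R^*$ and angle $\varphi+\psi$ satisfying
$$\delta a/4\le\psi\le2a,\qquad(1-2a\psi)R\le R^*\le R. \tag{3.8}$$
Moreover, $\|\Pi_kz_n\|\le\|\Pi_kw_n\|$ and $\langle z_n,u\rangle\ge\langle w_n,u\rangle$. The point $z_n$ does not depend on $d_j$ for $j\ne k$.

**Proof** On $C$, the mapping $G$ is $8$-Lipschitz and $\sup_kL_k$ is $2$-Lipschitz. Hence $F$ is $\mu/2$-Lipschitz. This gives (A4) and $\lambda_{n+1}=1$.

(a) Condition (A2) is clear, and $F(0)=0$. The operator $B$ is compact, each $L_k$ is weakly continuous, and $0\le L_k\le3/k$ on $C$. So $F$ maps weakly convergent sequences in $C$ to norm convergent ones, and (A3) holds.

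Let $x,x'\in C$ have $u$-coordinates $\eta,\eta'$. Since all $d_k>0$, the number $f(x,x')$ has the sign of
$$g(x,x')=\langle G(x),x'-x\rangle=\eta\langle Bx,Bx'\rangle-\eta'\|Bx\|^2 .$$
If $g(x,x')\ge0$, then $\eta'\|Bx\|\le\eta\|Bx'\|$, and therefore $g(x',x)\le0$. This proves (A1).

(b) Identify $\rho e+\eta u$ with $Z=\rho+\mathrm i\eta$. At points of the stated form, $L_j=0$ for $j\ne k$ and $G=-\mathrm ik^{-2}\rho Z$. Thus $F(w_n)=-\mathrm iaZ$, with $a\le\rho/20$.

The point $w_n-F(w_n)$ corresponds to $(1+\mathrm ia)Z$. It has nonnegative real part and lies in $C$. So it equals $y_n$, and $T_n=H$. Since $\|F(y_n)-F(w_n)\|\le\|F(w_n)\|/2$, the point $z_n=w_n-\delta F(y_n)$ corresponds to
$$(1-ab+\mathrm ib)Z,\qquad\text{where }\ \delta a/3\le b\le3a/2 .$$
The factor has modulus in $[1-ab,1]$ and argument $\psi\in[3b/4,4b/3]$, which gives (3.8). The new real part is $\rho-b(\eta+a\rho)\in[0,\rho]$. The new imaginary part is $\eta+b(\rho-a\eta)\ge\eta$. ∎

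**Theorem 3.2** (i) If $\dim H\ge2$ and the weights are admissible for $f=0$, then (1.1) holds and $\Psi(m)\to0$.

(ii) Let $\dim H=\infty$. Assume (1.1), $\Psi(m)\to0$ and $\Phi(m)\not\to0$. For any $\mu,\delta\in(0,1)$ there are starting points and data satisfying (A) and (B), with $U$ continuous, $h$ constant and $\Omega=\{0\}$, such that Algorithm 3.1 with $\lambda_1=1$ and $\theta_n=p_n=0$ has $\limsup\|x_n\|>0$.

(iii) If in (ii) also $\Phi_0(m)\not\to0$, one can take $C=H$ and $f=0$.

Together with Theorem 3.1, this proves the three equivalences stated in the introduction.

**Proof** **Step 1.** *Proof of (i).* Take $\theta_n=0$ and $h$ constant. As in [7], the mapping $U=0$ forces $\alpha_n\to0$, and $U=I$ forces $\sum\alpha_n=\infty$.

Let $e_1,e_2$ be orthonormal. Put $Ux=\|x\|e_2$ if $\langle x,e_1-e_2\rangle\ge0$, and $Ux=\|x\|e_1$ otherwise. Then $\|Ux\|=\|x\|$ and $\|Ux-x\|^2\ge(2-\sqrt2)\|x\|^2$. So (B1) holds with $\Omega=\{0\}$.

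Take $h\equiv e_1+e_2$ and $x_1=0$. The iterates stay in the cone generated by $e_1,e_2$, and hence
$$\|x_{n+1}\|\ge\sqrt{\beta_n^2+\gamma_n^2}\,\|x_n\|+\alpha_n\ge(1-2\alpha_n-2\beta_n\gamma_n)\|x_n\|+\alpha_n .$$
If $r=\sup_{n\ge m}\|x_n\|<1/2$, summation gives $\Psi(m)\le3r/(1-2r)$. Thus $x_n\to0$ forces $\Psi(m)\to0$.

**Step 2.** *Plan for (ii) and (iii).* Choose $\tau$ and $K$ as in Lemma 3.2, and put $\chi=1/(8K)$. Take $h\equiv u$ and $x_0=x_1=e_0$. For (ii), use the bifunction (3.6), with the numbers $d_k$ chosen below. For (iii), use $C=H$ and $f=0$, and read $a=\psi=0$ throughout.

Write $\tilde x=x-\langle x,e_0\rangle e_0$. At each step we choose a vector $v_n\perp e_0$ and use
$$U_n=v_n+\tfrac12\langle z_n,e_0\rangle e_0$$
in place of $Uz_n$. The mapping $U$ is defined afterwards. The numbers $\langle z_n,e_0\rangle=\prod_{j<n}(\beta_j+\gamma_j/2)$ are positive and decrease strictly to $0$.

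The construction has stages $k=1,2,\dots$, each of finite length. Stage $k$ starts and ends with $\tilde x_n\in\mathbb R_+u$. Throughout it, $\tilde x_n,\tilde z_n\in H_k+\mathbb R_+u$ and
$$\|v_n\|\le\|\tilde z_n\|,\qquad\langle z_n,u\rangle\le8\|v_n-\tilde z_n\|+\frac1k,\qquad\|v_n\|\le2\|\Pi_kz_n\|+\frac1k. \tag{3.9}$$
In particular, $\|x_n\|\le1$ for all $n$.

We use the spherical coordinates
$$e(\varphi,\upsilon,\vartheta)=\sin\varphi\,u+\cos\varphi\,(\cos\upsilon\cos\vartheta\,e_{k,1}+\cos\upsilon\sin\vartheta\,e_{k,2}+\sin\upsilon\,e_{k,3}).$$
Let $R_n=\|\tilde x_n\|$, and let $\varphi_n$ be the first angle of $\tilde x_n$. Steps 3 to 5 describe stage $k$.

**Step 3.** *Preparation.* Put $e^\circ=e(\chi/k,0,0)$ and use $v_n=\langle\tilde z_n,e^\circ\rangle e^\circ$. This choice satisfies (3.9).

Suppose for the moment that $d_k=0$. The $e_{k,3}$-coordinate vanishes, so $z_n=x_n$. The component of $\tilde x_n$ along $e^\circ$ tends to that of $u$. The orthogonal component satisfies $x^\perp_{n+1}=\beta_nx_n^\perp+\alpha_nu^\perp$, so it tends to $0$ by Lemma 2.1. Hence $\tilde x_n\to\sin(\chi/k)e^\circ$.

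Put $R_*=\chi/(16k)$ and $\zeta=\min\{\tau^2,R_*/k^2\}$. Apply Lemma 3.2 with $m$ beyond the start of the stage and $\alpha_n\le1/4$ for $n\ge m$. On the resulting window $J=[j_0,j_1]$ define
$$\bar g_{j_0}=d_k,\qquad\bar g_{n+1}=(1-\gamma_n)\bar g_n+2\alpha_n/R_*+d_k .$$
For $d_k=0$ we have $\bar g_n\le18\Psi(m)/R_*$ by (2.1), and $\sum_J\gamma_n\bar g_n\le2/R_*$ by summation. So, if $m$ is large and the preparation lasts until time $j_0$,
$$R_{j_0}>8R_*,\qquad\varphi_{j_0}<\frac{2\chi}k,\qquad\max_J\bar g_n<\frac\chi k,\qquad\sum_J\gamma_n\bar g_n^2<\frac1{16}. \tag{3.10}$$
Fix such a window. These strict inequalities involve finitely many steps, which depend continuously on $d_k$. We may therefore fix $d_k\in(0,1/k]$ so that (3.10) still holds and $|J|d_k\le1/16$.

**Step 4.** *Growth on $J$.* We maintain
$$\tilde x_n=R_n\,e(\varphi_n,\chi\omega_n,\vartheta_n),\qquad\varphi_n\ge\chi\underline t_n,\qquad R_n\ge R_* .$$
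This holds at $j_0$, with $\vartheta_{j_0}=0$. Let $a_n,\psi_n,R_n^*$ be given by Lemma 3.3, and put $\varphi_n^*=\varphi_n+\psi_n$. By (3.7) and (3.8),
$$\psi_n\le2a_n\le d_k+\min\{\chi\omega_n,(\chi-\varphi_n)_+\}. \tag{3.11}$$
Define
$$g_n=(\varphi_n^*-\chi\overline t_n-2\chi/k)_+,\qquad\vartheta_{n+1}=\vartheta_n+\chi\gamma_n\overline t_n,$$
$$\varphi_n'=\max\{\chi\underline t_{n+1},\ \varphi_n^*-\chi(\Delta\overline t_n)_--\gamma_ng_n\}.$$
We also maintain $g_n\le\bar g_n$, which holds at $j_0$ by (3.10) and (3.11). It implies $\varphi_n^*\le4\chi\le1/2$.

Let $\psi_n'$ be the angle between $\tilde z_n$ and $e_n'=e(\varphi_n',\chi\omega_{n+1},\vartheta_{n+1})$. It is at most the sum of the changes of the three spherical angles, so
$$\psi_n'\le\chi\sigma_n+\gamma_ng_n\le\gamma_n .$$
Choose $v_n$ by Lemma 2.2. Then $\tilde x_{n+1}=\alpha_nu+(1-\alpha_n)R_n'e_n'$, where $R_n'$ is the radius given by that lemma. Adding $\alpha_nu$ changes only the radius and the first angle. We obtain
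$$0\le\varphi_{n+1}-\varphi_n'\le\frac{2\alpha_n}{R_{n+1}},\qquad R_{n+1}\ge\pi_nR_n+\alpha_n\sin\varphi_n', \tag{3.12}$$
where
$$\pi_n=(1-\alpha_n)\big(1-\beta_n\psi_n'^2/\gamma_n\big)(1-2a_n\psi_n).$$

We now bound the losses in $\pi_n$, summing over the steps of $J$ constructed so far. By Lemma 3.2(b) and (3.10),
$$\sum\beta_n\psi_n'^2/\gamma_n\le2\chi^2K+\tfrac18\le\tfrac14 .$$
If $\overline t_n=\overline t_{n+1}=1$, the definitions give
$$\min\{\varphi_{n+1},\chi\}\ge\min\{\varphi_n',\chi\}\ge\min\{\varphi_n+\psi_n,\chi\}. \tag{3.13}$$
By (3.11), the right side is at least $\min\{\varphi_n,\chi\}+\psi_n-d_k$. So the sum of $\psi_n$ over any run of $\omega$ is at most $\chi+|J|d_k$. With Lemma 3.2(a), this gives
$$\sum2a_n\psi_n\le\sum(d_k+\chi\omega_n)\psi_n\le\chi^2+2|J|d_k\le\tfrac14 .$$
Also $\prod_J(1-\alpha_n)\ge1/4$. Every product of consecutive factors $\pi_n$ is therefore at least $1/8$. In particular, $R_{n+1}\ge R_{j_0}/8\ge R_*$.

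Next, the definition of $\varphi_n'$ gives $\varphi_n'-\chi\overline t_{n+1}-2\chi/k\le(1-\gamma_n)g_n$. For $n<j_1$, combine this with (3.12) and with (3.11) at time $n+1$, recalling that $\omega_{n+1}>0$ implies $\overline t_{n+1}=1$. The result is
$$g_{n+1}\le(1-\gamma_n)g_n+2\alpha_n/R_*+d_k\le\bar g_{n+1}.$$
This closes the induction.

We check (3.9). The first and third inequalities follow from $\|v_n\|\le R_n^*\le2\|\Pi_kz_n\|$. For the second, consider the component of $\tilde z_n$ in $\operatorname{span}\{e_{k,1},e_{k,2}\}$. It has length at least $R_n^*/2$, and it makes the angle $\chi\gamma_n\overline t_n$ with the corresponding component of $e_n'$. Hence
$$2\gamma_n\|v_n-\tilde z_n\|\ge\|R_n'e_n'-\tilde z_n\|\ge R_n^*\chi\gamma_n\overline t_n/4 .$$
So $R_n^*\chi\overline t_n\le8\|v_n-\tilde z_n\|$. This also holds when $\gamma_n=0$, because then $v_n=0$. Since $\langle z_n,u\rangle\le R_n^*(\chi\overline t_n+3\chi/k)$, the second inequality follows.

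It remains to estimate the gain. We claim that
$$\varphi_n'\ge\varphi_*:=\delta\mu_0\chi\tau^2/16\qquad(n\in A).$$
Under the first alternative in Lemma 3.2(c), we have $\varphi_n'\ge\chi$. The second alternative is needed only in case (ii). There, whenever $\varphi_j\le\chi/2$, formula (3.7) and the choice of $\zeta$ give $a_j\ge\mu_0\chi\omega_j/4$, and hence $\psi_j\ge\delta\mu_0\chi\omega_j/16$. Applying (3.13) on $[n',n]$ gives $\varphi_n'\ge\min\{\chi/2,\varphi_*\}=\varphi_*$, as claimed.

By (3.12), we conclude that
$$\|x_{j_1+1}\|\ge\frac18\sum_{n\in A}\alpha_n\sin\varphi_n'\ge\frac{3\tau}8\sin\varphi_* . \tag{3.14}$$
The right side does not depend on $k$.

**Step 5.** *Return to $\mathbb R_+u$.* For $n>j_1$, write $\Pi_kz_n=\|\Pi_kz_n\|e$ with $e\in H_k$ a unit vector, and take
$$v_n=-\min\{\langle z_n,u\rangle/k,\ \beta_n\|\Pi_kz_n\|/\gamma_n\}\,e .$$
Again (3.9) holds. Put $\rho_n=\|\Pi_kx_n\|$ and $\eta_n=\langle x_n,u\rangle>0$. By Lemma 3.3,
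$$\rho_{n+1}\le(\beta_n\rho_n-\gamma_n\eta_n/k)_+,\qquad\eta_{n+1}\ge\beta_n\eta_n+\alpha_n .$$
As long as $\rho_{n+1}>0$, it follows that $\rho_{n+1}/\eta_{n+1}\le\rho_n/\eta_n-\gamma_n/k$. Since $\sum\gamma_n=\infty$, we reach $\rho_n=0$ after finitely many steps. This ends stage $k$. By Lemma 3.3, later choices of $d_j$ do not affect it.

**Step 6.** *Definition of $U$.* We have $\|U_n\|<\|z_n\|$, because the nonzero $e_0$-coordinate is halved. Choose radii $\varrho_n\to0$ with $0<\varrho_n\le(\|z_n\|-\|U_n\|)/2$. Make them so small that the closed balls $B_n$ with centre $z_n$ and radius $\varrho_n$ are disjoint and lie in $\{\langle\cdot,e_0\rangle>0\}$. This is possible because $\langle z_n,e_0\rangle$ is positive and strictly decreasing. Define
$$Ux=\sum_n\big(1-\|x-z_n\|/\varrho_n\big)_+\,U_n .$$
Then $Uz_n=U_n$, $U0=0$, and $\|Ux\|<\|x\|$ for $x\ne0$. So $U$ is quasi-nonexpansive and $\Omega=Fix(U)=\{0\}$.

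*Continuity.* This needs checking only at a norm limit $x$ of a subsequence of $\{z_n\}$. Such a point lies in no $B_n$, so $Ux=0$. Along any subsequence converging to $x$, the component of $z_n$ in the current block $H_k$ tends to $0$. Hence $U_n\to0$ by (3.9), as required.

*Demiclosedness.* Let $x^j\rightharpoonup x$ and $Ux^j-x^j\to0$. If infinitely many $x^j$ lie outside all the balls, then $x=0$. No single ball contains infinitely many $x^j$, because $\|y\|-\|Uy\|\ge\varrho_n$ on $B_n$.

We may thus assume that $x^j\in B_{n_j}$ with $n_j\to\infty$. Then $z_{n_j}-b_jU_{n_j}\to0$ for some $b_j\in[0,1]$. Since
$$(1-b_j)\|U_{n_j}\|\le\|z_{n_j}\|-b_j\|U_{n_j}\|\to0,$$
we get $z_{n_j}-U_{n_j}\to0$. By (3.9), $\langle z_{n_j},u\rangle\to0$. The other components of $z_{n_j}$ tend weakly to zero, so $x=0$.

Thus (A) and (B) hold, and $\{x_n\}$ is the sequence generated by Algorithm 3.1. By (3.14), $\limsup\|x_n\|>0$. ∎

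## 4 Examples

Convergence in finite dimension cannot distinguish the three criteria, so we evaluate them analytically.

**Problem 1.** *Regular weights.* Assume (1.1), and suppose that $\alpha_n/(\beta_n\gamma_n)$ has a limit in $[0,\infty]$. Then each of the three criteria holds exactly when this limit is $0$.

Indeed, $E_J\le E_J^0$ and $\sum_J\beta_n\gamma_nt_{n+1}^2\le2E_J(t)$. The Cauchy–Schwarz inequality gives
$$\Phi_0(m)^2\le\Phi(m)^2\le2\sup_{n\ge m}\frac{\alpha_n}{\beta_n\gamma_n}.$$
Conversely, if $\beta_n\gamma_n=O(\alpha_n)$, then $\Psi(m)\not\to0$. Each of the other two criteria implies $\Psi(m)\to0$, as one sees by taking $t\equiv1$.

The same estimates show that, for $\dim H\ge2$, weights with $\alpha_n\asymp n^{-a}$ and $\min\{\beta_n,\gamma_n\}\asymp n^{-b}$, $b\ge0$, are admissible exactly when $b<a\le1$.

**Problem 2.** *Rare use of $U$.* Assume (1.1) and $\beta_n\ge\beta_*>0$ for large $n$. Then $\Psi(m)\to0$ implies $\Phi(m)\to0$, so the three criteria again coincide.

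To see this, let $E_J(t)\le1$. Cut $J$ into consecutive blocks $I_r$ with $1\le\sum_{I_r}\gamma_n<2$, followed by a possibly shorter block. By (2.1), each block has $\alpha$-mass at most $5\Psi(m)$. Except on the last two blocks,
$$\max_{n\in I_r}t_{n+1}\le\min_{n\in I_{r+1}}t_n+\sum_{I_r\cup I_{r+1}}(\Delta t_n)_-\le3\big(E_{I_r\cup I_{r+1}}(t)/\beta_*\big)^{1/2}.$$
Hence $\Phi(m)\le10\Psi(m)+(90\Psi(m)/\beta_*)^{1/2}$.

For instance, let $\alpha_n=1/(n+1)$. Take $\beta_n=\gamma_n$ at times $n_1<n_2<\cdots$, and $\gamma_n=0$ at all other times. For $\dim H\ge2$, these weights are admissible exactly when $n_{k+1}/n_k\to1$.

**Problem 3.** *The order of the steps.* Let $\alpha_n=1/(n+1)$. Write $\mathsf M$ for a step with $\beta_n=\gamma_n$, $\mathsf U$ for a step with $\beta_n=0$, and $\mathsf I$ for a step with $\gamma_n=0$. We repeat one of the cycles in Table 1. For a cycle beginning at time $n$ we take $N=\lceil n^a\rceil$, where $0\le a<1$.

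**Table 1.** Admissibility of the weights in Problem 3.

| Cycle | $\dim H<\infty$ | $\dim H=\infty$, $f=0$ | $\dim H=\infty$ |
|---|---|---|---|
| $\mathsf{MU}$ | yes | yes | yes |
| $\mathsf{MUU}$ | yes | no | no |
| $\mathsf{MU}\,\mathsf I^N$ | yes | yes | yes |
| $\mathsf M\,\mathsf I^N\,\mathsf U$ | yes | yes | exactly when $a<1/2$ |

Every cycle contains a step $\mathsf M$, and the $\alpha$-mass $m_r$ of the $r$-th cycle tends to zero. So $\Psi(m)\to0$, which gives the first column.

For $\mathsf{MUU}$, let $t=1$ between the two steps $\mathsf U$, and $t=0$ elsewhere. Both energies vanish, while $\sum_J\alpha_nt_{n+1}=\alpha(J)/3+o(1)$. This gives the second row.

For the remaining positive entries, let $t$ have energy at most $1$ on a window $J\subset[m,\infty)$. Let $t_r^*$ be the maximum of $t_{n+1}$ over the $r$-th cycle. Leaving out at most three cycles at the ends of $J$, we have
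$$\sum_J\alpha_nt_{n+1}\le\sum_rm_rt_r^*+o(1).$$
A step $\mathsf M$ at time $n$ contributes at least a fixed multiple of $t_n^2+t_{n+1}^2$ to either energy. Along steps $\mathsf I$, finiteness of $E_J$ makes $t$ nondecreasing, and finiteness of $E^0_J$ makes it constant. So $\sum_r(t_r^*)^2=O(1)$ in the first and third rows, and in the fourth row for $E_J^0$. In these cases $\sum_rm_rt_r^*=O(\max_r\sqrt{m_r})\to0$.

In the fourth row with $E_J$, let $N_r$ be the number of steps $\mathsf I$ in the $r$-th cycle. The Cauchy–Schwarz inequality along these steps gives $\sum_r(t_r^*)^2/N_r=O(1)$. Therefore
$$\sum_rm_rt_r^*=O\Big(\max_r\sqrt{m_rN_r}\Big)=O(m^{a-1/2}),$$
which tends to zero for $a<1/2$.

For $a\ge1/2$, let $J$ consist of the complete cycles in $[m,2m]$. Let $t$ vanish at both ends of each step $\mathsf M$, rise linearly to $1$ along the steps $\mathsf I$, and drop to $0$ at the step $\mathsf U$. Then $E_J(t)\le\sum_r1/N_r\le2$, while $\sum_J\alpha_nt_{n+1}\to\frac12\ln2$. Testing with $t/2$ shows that $\Phi(m)\not\to0$.

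For $U=I$ the iterates do not depend on how $1-\alpha_n$ is split, so (1.1) alone gives convergence. Thus the last row with $1/2\le a<1$ consists of weights that work for each of the two problems separately, but not for their combination.

## 5 Conclusions

Under Conditions (A) and (B), we have determined all weights for which the algorithm of Yin and Liu always converges strongly, in every real Hilbert space of dimension at least two. Both bounds on $\beta_n$ in their theorem can be relaxed, and Theorem 3.2 shows that the resulting conditions cannot be weakened for this class of problems. In infinite dimension the equilibrium step makes the class of admissible weights strictly smaller. We do not determine the corresponding criteria for monotone bifunctions or for Lipschitz mappings $U$.
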